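\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}

\title{Sharp Rates for Nonparametric Data Debiasing\\ through Bounded Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker who sees outcomes only for the people it accepts may never correct its picture of the people it rejects. Yang, Liu and Naghizadeh proposed bounded exploration as a remedy. They gave a convergence theorem, without a rate, for one unknown parameter of a unimodal distribution. We pair their admission rule with a likelihood update and show that it recovers entire distributions, with any number of modes, including the part that is never explored. For Gaussian mixtures with an arbitrary compactly supported mixing distribution, in any fixed dimension, the minimax total variation error after $T$ arrivals at a fixed exploration depth is
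\[
T^{-1/2}\,3^{(1+o(1))\log T/\log\log T}.
\]
We determine how the base $3$ decreases with deeper exploration. It reaches $1$ at a depth of about $1.011\sqrt{\log T/\log\log T}$. We also find the sharp rate for a percentile below the explored region.
\end{abstract}

\section{Introduction}

Lenders and employers often build decision rules from records that misrepresent their current applicants. New records need not repair the mismatch, because an outcome is recorded only after an acceptance. Accepting applicants at random would supply the missing outcomes, but accepting those with very low scores can be too costly.

Yang, Liu and Naghizadeh \cite{YLN22} therefore proposed \emph{bounded exploration}: an applicant below the decision threshold is occasionally accepted, provided that the applicant's score exceeds a lower bound. Their main result \cite[Theorem 3]{YLN22} states that an estimated percentile of each label's distribution moves toward the true percentile in expectation and converges to it. It assumes a scalar feature, unimodal densities, one unknown parameter per density, and a threshold that always lies between the two estimated percentiles. It gives no rate. The authors name nonparametric models as a main open direction, and they specifically suggest normal mixtures with varying means and fixed covariances.

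The difficulty with such a model is that no labels are collected below the lower bound. The distributions there must be extrapolated, and infinitely many parameters are unknown. We determine how accurately this can be done.

\textbf{Our algorithm.} The \texttt{likelihood debiasing} algorithm keeps the admission rule of \cite{YLN22} and replaces its percentile update by maximum likelihood. The classifier may change arbitrarily with the data, for example in response to a fairness constraint.

\textbf{Summary of findings and contributions.} Write $k_T=\log T/\log\log T$.

1. \emph{Convergence beyond unimodal, one-parameter models.} For compact classes with finite bracketing numbers, the algorithm recovers the whole distribution under an identification condition that is also necessary (Theorem~\ref{thm:consistent}).

2. \emph{The sharp trade-off between depth and bias.} For nonparametric Gaussian mixtures, exploration down to the score $-\lambda\sqrt{k_T}$ gives error $T^{-1/2}e^{(\kappa(\lambda)+o(1))k_T}$, where $\kappa$ is explicit and $\kappa(0)=\log3$ (Theorem~\ref{thm:main}). No adaptive algorithm of that depth has a smaller exponent, even if it may accept $T^{1-c}$ agents at any depth (Theorem~\ref{thm:lower}).

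3. \emph{The sharp rate for percentiles.} With known base rates, a percentile at most $\Delta$ below the explored region has minimax error $T^{-1/2}\exp\{(4\sqrt\Delta+o(1))(k_T/3)^{3/4}\}$.

\textbf{Related work.} The closest papers are \cite{YLN22} and its extension \cite{YLN25}, which retains unimodality and the single unknown parameter. Yang, Payani and Naghizadeh \cite{YPN} give distribution-free error bounds under bounded exploration, but the term for the unexplored region does not vanish as new agents arrive. Other work on censored feedback uses exploration to learn decision rules \cite{Bech,Kilb,Wei}. The use of a mixture likelihood for accepted and rejected applicants goes back at least to Feelders \cite{Fee}.

In truncated statistics, Daskalakis et al.\ estimate a single Gaussian \cite{DGTZ} and extrapolate smooth log-densities on a bounded domain \cite{DKTZ}. Without censoring, Gaussian mixtures can be estimated at rate $T^{-1/2}$ up to logarithms \cite{GV}. Chen and Wu \cite{CW} found the optimal Hellinger rate on the line. Our lower bound shows that censoring at a fixed depth costs more than every power of $\log T$.

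Several of our tools come from elsewhere. We reduce mixtures to polynomials by Hermite expansion, and return to mixtures by moment matching, following the scheme that Jung and Gao \cite{JG} use to compare Hellinger and total variation distances. Beauchard, Jaming and Pravda-Starov \cite[Theorem 2.1(ii)]{BJP} bound the cost of extrapolating a Hermite sum of degree $k$ from a half-space by $Ce^{Ck}$, with $C$ unspecified. We obtain the exact exponents needed here by the methods of weighted potential theory \cite{ST}. The equilibrium measure involved is the one found by Dean and Majumdar \cite{DM}. Our likelihood lemma is a standard argument \cite{WS,vdG}. We prove each of these steps in the form that we use.

\section{Model and Preliminaries}

\textbf{The environment.} Agents $(x_t,y_t)\in\R^d\times\{0,1\}$ arrive one at a time, and $d$ is fixed. Each is drawn independently of the past from a joint density $p=(p^0,p^1)$. Here $p^y=\alpha^yf^y$, where $\alpha^y>0$ is the base rate of label $y$ and $f^y$ is its feature density. We write $\bar p=p^0+p^1$.

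A firm starts from an arbitrary fixed estimate $\hat p_0$. Before round $t$ it uses its history to choose a rule $\pi_t:\R^d\to[0,1]$. It observes $x_t$ and admits the agent with probability $\pi_t(x_t)$. It observes $y_t$ only upon admission. Agents are scored by $\langle w_t,x\rangle$ for a unit vector $w_t$. We put
\[
A(w,L)=\{x:\langle w,x\rangle\ge L\},\qquad n_T(L)=\sum_{t\le T}\ \inf_{x\in A(w_t,L)}\pi_t(x).
\]
Thus $n_T(L)$ is the effective number of rounds that cover all scores above $L$.

\textbf{Measures of bias.} We use $\|\hat p-p\|_1=\sum_y\int|\hat p^y-p^y|$, which is twice the total variation distance. For a fixed direction $w$ and level $\tau\in(0,1)$, we also use the percentile error $|\hat\omega^y-\omega^y|$ of \cite{YLN22}. Here $\omega^y$ and $\hat\omega^y$ are the $\tau$-quantiles of the score under $f^y$ and $\hat f^y$.

\textbf{The mixture model.} Let $\phi$ be the standard normal density, and let $z_\tau$ be the $\tau$-quantile of $N(0,1)$. Let $\cM_M$ consist of all $p$ of the form
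\[
p^y(x)=\int\phi(x-\mu)\,G^y(d\mu),\qquad y\in\{0,1\},
\]
where $G^0,G^1$ are nonzero positive measures on $\{|\mu|\le M\}$ whose masses sum to one. Our rates use the following assumption.

\begin{assumption}\label{as:mix}
The population satisfies $p\in\cM_M$ for some $M>0$, which the firm need not know.
\end{assumption}

There may be infinitely many components. Any known common covariance reduces to this case by a linear change of coordinates.

\textbf{The depth exponent.} For $0\le\lambda<2$, let $v_\lambda=(\lambda+\sqrt{\lambda^2+12})^2/36$ and
\begin{equation}\label{eq:kappa}
\kappa(\lambda)=\max\{0,\chi(v_\lambda)\},\qquad \chi(v)=\log\frac1v+\frac1{4v}-\frac12-\frac{3v}4 .
\end{equation}
The function $\kappa$ is continuous. It decreases from $\kappa(0)=\log3$ to zero, which it reaches at $\lambda_*\approx1.011$.

\section{A \texttt{Likelihood Debiasing} Algorithm with Bounded Exploration}

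For a candidate density $q$, set $\ell_t(q)=q^{y_t}(x_t)$ if agent $t$ was admitted, and $\ell_t(q)=\bar q(x_t)$ otherwise. The algorithm takes a sequence of working classes $\cP_t$ as input.

\begin{algo}[\texttt{Likelihood debiasing}]\label{alg}
In each round $t$, do the following.

\textbf{Step I: Admission.} Using the history, choose $w_t$, a threshold $\theta_t$, a bound $\LB_t\le\theta_t$ and a probability $\epsilon_t$. Before the agent arrives, draw $Z_t\sim\mathrm{Bernoulli}(\epsilon_t)$. Admit the agent if the score is at least $\theta_t$, or if $Z_t=1$ and the score is at least $\LB_t$.

\textbf{Step II: Update.} Measurably select $\hat p_t\in\cP_t$ that maximizes $\sum_{i\le t}\log\ell_i(q)$ over $q\in\cP_t$ to within an additive error of $1$.
\end{algo}

The \emph{down-sampled} version runs Step II only in rounds with $Z_t=1$, and uses only the data from those rounds. For Gaussian mixtures we take
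\[
\cP_t=\cM_{R_t},\qquad R_t=\log\log(t+16).
\]
Step II is then a concave maximization over $(G^0,G^1)$.

Typically $(w_t,\theta_t)$ minimizes the estimated classification error, possibly under a fairness constraint. The bound $\LB_t$ may be a prescribed floor or the following adaptive choice.

\begin{definition}[The bound of \cite{YLN22}, capped at the threshold]\label{def:LB}
Let $\hat F^0$ be the distribution function of the score of label $0$ agents under $\hat p_{t-1}$. Set
\[
\LB_t=\min\big\{\theta_t,\ (\hat F^0)^{-1}\big(2\tau-\hat F^0(\theta_t)\big)\big\},\qquad (\hat F^0)^{-1}(r)=\inf\{x:\hat F^0(x)\ge r\}.
\]
\end{definition}

This bound is at most $(\hat F^0)^{-1}(\tau)$, whichever side of that quantile $\theta_t$ lies on.

\section{Theoretical Analysis}

We first give a limit that applies to bounded exploration and to the baselines of \cite{YLN22}. We then show that Algorithm~\ref{alg} attains it.

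\subsection{A limit for bounded exploration and the baselines}

Fix $M>0$, $c\in(0,1)$ and a direction $w$. An algorithm \emph{respects the floor} $L$ if, for every $p\in\cM_M$, the expected number of agents it admits outside $A(w,L)$ in the first $T$ rounds is at most $T^{1-c}$.

\begin{thm}\label{thm:lower}
\textbf{(a)} Let $\lambda\in[0,2)$ and $L_T=-(\lambda+o(1))\sqrt{k_T}$. Every algorithm that respects the floor $L_T$ has
\[
\sup_{p\in\cM_M}\E\|\hat p_T-p\|_1\ge T^{-1/2}\exp\{(\kappa(\lambda)-o(1))k_T\}.
\]
\textbf{(b)} Fix $y$, $L$ and $\Delta>0$ with $|L-\Delta-z_\tau|<M$. Every algorithm that respects the floor $L$ has
\[
\sup_{p\in\cM_M:\ \omega^y\ge L-\Delta}\E|\hat\omega^y_T-\omega^y|\ge T^{-1/2}\exp\{(4\sqrt\Delta-o(1))(k_T/3)^{3/4}\}.
\]
The $o(1)$ terms do not depend on the algorithm. Both bounds hold even if the firm is given $\bar p$, knows that $\alpha^0=\alpha^1=1/2$, and knows that $f^0,f^1$ are log-concave, hence unimodal.
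\end{thm}

The proof is in Appendix~\ref{app:lower}. The condition in (b) says that $L-\Delta$ is interior to the range of possible percentiles.

Suppose that the thresholds stay above a fixed $L$. Then a rule that never explores respects the floor $L$. For large $T$, so does exploration at unlimited depth with $\epsilon_t=O(t^{-c'})$, where $c<c'<1$. Neither baseline can improve on the base $3$, whatever estimator it uses.

\subsection{Convergence of \texttt{likelihood debiasing}}

For a class $\cP$, let $N(\cP,\eta)$ be the smallest number of pairs $B=(B^0,B^1)$ of nonnegative functions, each with $\sum_y\int B^y\le1+\eta$, such that every $q\in\cP$ lies pointwise below one of them. Call $\cP$ \emph{identified on} $A$ if any $p,q\in\cP$ with $\bar p=\bar q$ a.e.\ and $p=q$ a.e.\ on $A$ are equal a.e.

\begin{thm}\label{thm:consistent}
Let $\cP$ be compact in $\|\cdot\|_1$, with $N(\cP,\eta)<\infty$ for every $\eta>0$. Fix $A=A(w,L)$.

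\textbf{(a)} Suppose that $\cP$ is identified on $A$ and $p\in\cP$. Run Algorithm~\ref{alg} with $\cP_t=\cP$, $w_t=w$ and $\LB_t\le L$. If $\liminf n_T(L)/T>0$ a.s., then $\|\hat p_T-p\|_1\to0$ a.s. For the down-sampled version, it suffices that $\sum_t\epsilon_t=\infty$ a.s. In both cases $\hat\omega^y_T\to\omega^y$ a.s.\ whenever the true quantile is unique.

\textbf{(b)} If $\cP$ is not identified on $A$, no algorithm that admits only agents in $A$ is consistent on $\cP$.
\end{thm}

The proof, a classical compactness argument, is in Appendix~\ref{app:consistent}. Here are three examples, with base rates in a compact subset of $(0,1)$.
\begin{itemize}
\item Shifts, over a compact range, of a continuous positive unimodal density on $\R$, with known base rates. The mass above $L$ identifies the shift.
\item Arbitrary mixtures of Gaussians whose means and positive definite covariances range over compact sets.
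\item Arbitrary mixtures of Beta densities whose parameters range over a compact subset of $(0,\infty)^2$, with $L<1$.
\end{itemize}
The last two classes are identified because their densities are analytic. In each example, compactness follows from Scheff\'e's lemma. Finiteness of $N$ follows from local equicontinuity and an integrable envelope.

\subsection{Sharp rates of debiasing}

Our main result matches Theorem~\ref{thm:lower}.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:mix}, run Algorithm~\ref{alg} with $\cP_t=\cM_{R_t}$. For all large $T$, each of the following holds with probability at least $1-T^{-2}$.

\textbf{(a)} Let $\lambda\in[0,2)$ and $L_T=-(\lambda+o(1))\sqrt{k_T}$. Then
\[
\|\hat p_T-p\|_1\le n_T(L_T)^{-1/2}\exp\{(\kappa(\lambda)+o(1))k_T\}.
\]

\textbf{(b)} Suppose that $w_t=w$, and that the base rates are known and imposed on $\cP_t$. Fix $L$ and $\Delta>0$. If $\omega^y\ge L-\Delta$, then
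\[
|\hat\omega^y_T-\omega^y|\le n_T(L)^{-1/2}\exp\{(4\sqrt\Delta+o(1))(k_T/3)^{3/4}\}.
\]
The $o(1)$ terms are deterministic. They are uniform over the choices in Step I and over $p\in\cM_M$, with the base rates held fixed in (b).
\end{thm}

\noindent\emph{Proof sketch:} The likelihood controls the Hellinger error on one of the explored half-spaces. The ratio $(\hat p^y_T-p^y)/\phi$ is within $T^{-1/2}$, in $L^2(\phi)$, of a polynomial of degree $(1+o(1))k_T$. It remains to find how large such a polynomial can be outside a half-space on which it is small. An explicit conformal map gives a pointwise bound that is attained up to powers of the degree. Maximizing this bound against the Gaussian weight gives (a), and expanding it near the boundary gives (b). Appendix~\ref{app:main} contains the full proof.\hfill$\square$

\medskip
With Definition~\ref{def:LB}, we have $\LB_t\le z_\tau+R_T=o(\sqrt{k_T})$ for $2\le t\le T$. So for the admission rule of \cite{YLN22}, with no condition on the thresholds, part (a) gives
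\[
\|\hat p_T-p\|_1\le\Big(\sum_{t=2}^T\epsilon_t\Big)^{-1/2}3^{(1+o(1))k_T}.
\]

\begin{corollary}
Among algorithms that respect the floor, the minimax risks in Theorem~\ref{thm:lower}(a) and (b) are, respectively,
\[
T^{-1/2}\exp\{(\kappa(\lambda)+o(1))k_T\}\quad\text{and}\quad T^{-1/2}\exp\{(4\sqrt\Delta+o(1))(k_T/3)^{3/4}\}.
\]
In (b), the base rates are taken to be known and equal.
\end{corollary}

\begin{proof}
Take $w_t=w$, set $\LB_t$ equal to the floor, keep $\theta_t\ge\LB_t$, and fix $\epsilon_t=\epsilon>0$. Nobody below the floor is admitted, and $n_T\ge\epsilon T$. The two losses are at most $2$ and $2R_T$, so the exceptional event in Theorem~\ref{thm:main} is negligible. Theorem~\ref{thm:lower} gives the reverse inequalities.
\end{proof}

\subsection{Classification error and fairness criteria}

For every classifier, the error rates under $\hat p$ and $p$ differ by at most $\|\hat p-p\|_1$. The true positive rates differ by at most $\|\hat p-p\|_1/\alpha^1$. Theorem~\ref{thm:main}(a) therefore lets the firm evaluate all classifiers at once, including those that accept agents it has never explored.

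With two demographic groups, the theorem applies to each group's own arrivals, because Step I may depend on the other group's history. Let $p_g$ and $\alpha_g^1$ be the density and base rate within group $g$. Thresholds that satisfy equality of opportunity under the estimates have a true gap of at most $\sum_g\|\hat p_g-p_g\|_1/\alpha^1_g$.

\section{Numerical Illustration}

Evaluating \eqref{eq:kappa} gives the base of the factor by which the minimax error exceeds $T^{-1/2}$.
\[
\begin{array}{c|cccccc}
\text{depth }\lambda&0&0.25&0.5&0.75&1&\ge\lambda_*\\\hline
\text{base }e^{\kappa(\lambda)}&3&2.26&1.72&1.31&1.01&1
\end{array}
\]
At depth $\lambda_*\sqrt{k_T}$, bounded exploration has the same exponent as observing every label. This is not because the unexplored agents are negligible. Their share is $\exp\{-(\lambda_*^2/2+o(1))k_T\}=T^{-o(1)}$, which is far larger than the error $T^{-1/2+o(1)}$.

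\section{Conclusion, Limitations, and Future Work}

Bounded exploration can debias multimodal distributions with infinitely many unknown parameters. For Gaussian mixtures we have found the cost of limiting its depth, including the constant in the exponent.

\textbf{The update rule.} Our theorems concern the likelihood update. They do not show that the percentile update of \cite{YLN22} converges for multimodal densities. We also do not claim that each single update reduces the bias.

\textbf{Scope of the rates.} The rates assume a known common covariance, bounded component means and a fixed dimension. For unknown covariances we prove only convergence. The $o(1)$ terms decay slowly, so the constants should be read asymptotically. We have not run experiments or bounded the running time of Step II.

\textbf{Social impacts.} Conclusions about unexplored agents depend on the model, and their labels are not available to check it. A firm that doubts the model has a reason to explore more deeply than our rates require.

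\appendix
\section*{Appendix}

The constant $C$ may change between occurrences. It does not depend on $T$, or on the parameters $k$ and $a$ below. We write $\|h\|_A^2=\int_Ah^2\phi$ and $\|h\|=\|h\|_{\R^d}$. We use the Hermite expansion
\begin{equation}\label{eq:hermite}
\frac{\phi(x-\mu)}{\phi(x)}=e^{\langle x,\mu\rangle-|\mu|^2/2}=\sum_{j\ge0}\frac{|\mu|^j}{j!}\mathrm{He}_j\big(\langle x,\mu/|\mu|\rangle\big).
\end{equation}
The $j$th term is a polynomial of degree $j$. In $L^2(\phi)$ it is orthogonal to all polynomials of lower degree and has squared norm $|\mu|^{2j}/j!$. For $d=1$ it equals $\mu^j\mathrm{He}_j(x)/j!$.

\section{Extrapolating polynomials from a half-space}

Fix $a\in[-2,1]$ and put
\[
s=\frac{\sqrt{a^2+12}-a}{6}\in[\tfrac25,1],\quad v=s^2,\quad \bar u=\frac{1-v}{s},\quad b=\bar u+2s,\quad c_0=\frac{\bar u^2+2v}{4}.
\]
Since $3s^2+as=1$, we have $\bar u-2s=a$. When $a=-\lambda$, we have $v=v_\lambda$. The map $u(z)=\bar u+s(z+1/z)$ sends $\{|z|>1\}$ conformally onto $\mathbb C\setminus[a,b]$, and sends the unit circle onto $[a,b]$. Define
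\[
\Psi(z)=c_0+\frac{1-v}{z}+\frac{v}{2z^2},\qquad g(u(z))=\log|z|+\operatorname{Re}\Psi(z)\quad(|z|\ge1).
\]
Expanding the square shows that $\Psi(z)+\Psi(1/z)=u(z)^2/2$. Hence
\begin{equation}\label{eq:g}
g(u)-\tfrac14\operatorname{Re}(u^2)=\log|z|+\tfrac12\operatorname{Re}\big(\Psi(z)-\Psi(1/z)\big).
\end{equation}
The right side vanishes on the unit circle. At $z=\pm e^\xi$ with $\xi\ge0$, it equals $\xi\mp(1-v)\sinh\xi-\frac v2\sinh2\xi$. We record three facts, which hold uniformly in $a$:
\begin{align}
&g(u)\le u^2/4\ \text{ for }u\ge a,\qquad g(u)\le C+\log(1+|u|)\ \text{ for }u\in\R,\label{eq:G1}\\
&g(a-\delta)-(a-\delta)^2/4=2(1-v)\sqrt{\delta/s}+O(\delta^{3/2})\ \text{ for }0\le\delta\le1,\label{eq:G2}\\
&\max_{u\le a}\big(g(u)-u^2/2\big)=\chi(v),\ \text{ attained at }u=-s(1+v).\label{eq:G3}
\end{align}
For \eqref{eq:G1}, use $\sinh\xi\ge\xi$ and the boundedness of $\Psi$ on $|z|\ge1$. For \eqref{eq:G2}, take $z=-e^\xi$, so that $\delta=2s(\cosh\xi-1)$, and expand at $\xi=0$. For \eqref{eq:G3}, take $z=-\zeta$ with $\zeta\ge1$. Then
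\[
g(u)-u^2/2=\log\zeta-\Psi(-1/\zeta)=\log\zeta+(1-v)\zeta-v\zeta^2/2-c_0 .
\]
This is concave in $\zeta$ and stationary at $\zeta=1/v$. Since $c_0=(1/v-2+3v)/4$, its value there is $\chi(v)$.

If $a\to0$, then $v\to1/3$ and $2(1-v)/\sqrt s\to4\cdot3^{-3/4}$. This limit produces the constant in the percentile rate.

\begin{lemma}\label{lem:poly}
Let $k\ge3$.

(i) Every real polynomial $Q$ of degree at most $k$ satisfies
\[
|Q(u)|\le Ck^2e^{kg(u)}\|Q\|_*\quad(u\in\R),\qquad\text{where }\ \|Q\|_*^2=\int_a^bQ(u)^2e^{-ku^2/2}\,du .
\]

(ii) There is a real polynomial $Q$ of degree $k-1$ such that $|Q|+|Q'|\le k^Ce^{kg}$ on $\R$, and $|Q(u)|\ge e^{kg(u)}/(b-u)$ for $u\le a$.
\end{lemma}

\begin{proof}
(i) The function $W(z)=Q(u(z))z^{-k}e^{-k\Psi(z)}(1-z^{-2})$ is holomorphic on $|z|\ge1$, including at infinity. On the unit circle,
\[
|W(e^{i\vartheta})|=2|\sin\vartheta|\,|Q(u)|e^{-ku^2/4},\qquad |du|=2s|\sin\vartheta|\,d\vartheta .
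\]
By Cauchy--Schwarz, $\int_0^{2\pi}|W(e^{i\vartheta})|\,d\vartheta\le C\|Q\|_*$. Cauchy's formula in the variable $1/z$ then gives $|W(z)|\le C\|Q\|_*/(1-1/|z|)$. For $|z|\ge1+1/k$, we have $|1-z^{-2}|\ge1-1/|z|\ge1/(k+1)$. This proves the bound for every complex $u$ on or outside the ellipse $\{u(z):|z|=1+1/k\}$.

On and inside this ellipse, \eqref{eq:g} is $O(1/k)$. So the entire function $Q(u)e^{-ku^2/4}$ has modulus at most $Ck^2\|Q\|_*$ on the ellipse, and by the maximum principle also inside it. At real points inside, $u^2/4\le g(u)+C/k$. This proves (i).

(ii) Let $\nu$ be the image, under $\vartheta\mapsto\bar u+2s\cos\vartheta$, of the probability density
\[
\big(1-(1-v)\cos\vartheta-v\cos2\vartheta\big)/\pi\quad\text{on }[0,\pi].
\]
This density is bounded, so $\nu(I)\le C|I|^{1/2}$ for every interval $I$. We have
\[
u(z)-u(e^{i\vartheta})=sz(1-e^{i\vartheta}/z)(1-e^{-i\vartheta}/z).
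\]
For $|z|>1$, the logarithm of its modulus is $\log s+\log|z|-\operatorname{Re}\sum_{j\ge1}2\cos(j\vartheta)/(jz^j)$. Integration gives
\[
V(u):=\int\log|u-u'|\,\nu(du')=g(u)+\log s-c_0 .
\]
The identity extends to $|z|=1$, because $\log|1-re^{i\vartheta}|$ converges in $L^1(d\vartheta)$ as $r\uparrow1$.

Choose $a=u_0<\dots<u_k=b$ so that each $I_j=[u_{j-1},u_j]$ has mass $1/k$. Put $V_j(u)=k\int_{I_j}\log|u-u'|\,\nu(du')$. Then $\sum_jV_j=kV$, and for real $u$,
\[
-V_j(u)\le\int_0^\infty\min\{1,Cke^{-r/2}\}\,dr\le C\log k .
\]
Given $u\in\R$, let $I_i$ be an interval nearest to $u$. For $1\le j<i$, the point of $I_j$ nearest to $u$ is $u_j$, so $\log|u-u_j|\le V_j(u)$. Similarly, $\log|u-u_j|\le V_{j+1}(u)$ for $i\le j\le k-1$. Hence the product of the $k-1$ factors $|u-u_j|$, $1\le j\le k-1$, is at most $k^Ce^{kV(u)}$. So is the product of any $k-2$ of them.

For $u\le a$, we also have $\log|u-u_j|\ge V_j(u)$ and $V_k(u)\le\log(b-u)$. The product of all $k-1$ factors is then at least $e^{kV(u)}/(b-u)$. Therefore $Q(u)=e^{k(c_0-\log s)}\prod_{j=1}^{k-1}(u-u_j)$ has the required properties.
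\end{proof}

\begin{lemma}\label{lem:extra}
Let $P$ be a real polynomial on $\R^d$ of degree at most $k$, where $k\ge3$. Let $A=A(w,L)$ with $a=L/\sqrt k\in[-2,1]$. Then
\[
\int|P|\phi\le k^Ce^{k\max\{0,\chi(v)\}}\|P\|_A .
\]
For fixed $L$ and $\Delta>0$, as $k\to\infty$ and uniformly in $P$,
\[
\int_{A(w,L-\Delta)}|P|\phi\le\exp\{(4\sqrt\Delta+o(1))(k/3)^{3/4}\}\,\|P\|_A .
\]
\end{lemma}

\begin{proof}
First let $d=1$ and $w=1$. Lemma~\ref{lem:poly}(i), applied to $Q(u)=P(\sqrt k\,u)$, gives
\[
|P(x)|\le Ck^2e^{kg(x/\sqrt k)}\|P\|_A .
\]
By \eqref{eq:G1} and \eqref{eq:G3},
\[
\int e^{k(g(u)-u^2/2)}du\le e^{(k-1)\max\{0,\chi(v)\}}\int e^{g(u)-u^2/2}du\le Ce^{k\max\{0,\chi(v)\}}.
\]
This proves the first bound. For all $x\ge L-\Delta$, \eqref{eq:G1} and \eqref{eq:G2} give
\[
kg(x/\sqrt k)\le x^2/4+(4\sqrt\Delta+o(1))(k/3)^{3/4}.
\]
The second bound follows because $e^{x^2/4}\phi(x)$ is integrable. For $d>1$, apply these bounds on each line parallel to $w$. Then integrate over the other Gaussian coordinates and use Cauchy--Schwarz.
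\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We place all mixing measures on the line $\R w$. The other coordinates are then independent noise, so we may assume $d=1$ and $w=1$. We use Le Cam's two-point bound \cite[Chapter 2]{Tsy}: if two laws of the data have Kullback--Leibler divergence at most $1/2$, then under one of them any estimator has expected error at least one eighth of the distance between the two targets.

\textbf{Step 1: Two populations.} Fix $0<M_0\le\min\{M,1\}$, and let $U$ be the uniform law on $[-M_0,M_0]$. For a function $\psi$ with $\int\psi\,dU=0$ and $\sup|\psi|\le1/4$ on this interval, define $p_\pm$ by the mixing measures
\[
G^y_\pm(d\mu)=\frac12\Big[1+(2y-1)\Big(\frac{\mu}{2M_0}\pm\psi(\mu)\Big)\Big]U(d\mu).
\]
Both populations have base rates $1/2$ and feature density $\bar p=\phi*U$. By Jensen's inequality, $\bar p\ge e^{-1/2}\phi\ge\phi/2$. The densities $f^y_\pm$ are log-concave, since $(\log f^y_\pm)''(x)=-1+\operatorname{Var}(\mu\mid x,y)\le0$.

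Put $h=(\phi*(\psi U))/\phi$ and $\Gamma(x)=\int_{-\infty}^xh\phi$. Let $F_0^y$ be the distribution function of label $y$ when $\psi=0$. Then
\begin{equation}\label{eq:sep}
F^y_\pm=F^y_0\pm(2y-1)\Gamma,\qquad\|p_+-p_-\|_1=2\int|h|\phi\ge2\sup|\Gamma| .
\end{equation}
The two conditional probabilities of $y=1$ given $x$ lie in $[1/8,7/8]$ and differ by $h\phi/\bar p$. The divergence between these Bernoulli laws is at most their $\chi^2$ divergence, hence at most $10(h\phi/\bar p)^2$. Given the past, features and decisions have the same law in both populations. By the chain rule, the divergence between the laws of the two histories satisfies
\begin{equation}\label{eq:KL}
\mathrm{KL}\le20\,T\int\bar\pi h^2\phi,\qquad\bar\pi(x)=\frac1T\sum_{t\le T}\E_+\pi_t(x)\in[0,1].
\end{equation}
Write $L$ for the floor. Since the algorithm respects it, $\int_{x<L}\bar\pi\phi\le2\int_{x<L}\bar\pi\bar p\le2T^{-c}$.

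\textbf{Step 2: A polynomial that is small above the floor.} Fix $\gamma\in(0,1/4)$ with $\lambda/\sqrt{1-\gamma}<2$, where $\lambda=0$ in part (b). Set
\[
k=\lfloor(1-\gamma)k_T\rfloor,\qquad a=L/\sqrt k,\qquad\beta=T^{-1/2}e^{-\sqrt k}.
\]
For large $T$ we have $a\in[-2,1]$. Take $Q$ from Lemma~\ref{lem:poly}(ii), and put $S(x)=\beta Q(x/\sqrt k)$ and $P=S'-xS$. Then $P$ has degree $k$ and $P\phi=(S\phi)'$, so $\int P\phi=0$. Moreover,
\[
|P(\sqrt k\,u)|\le\beta k^C(1+|u|)e^{kg(u)}.
\]
By \eqref{eq:G1}, we have $e^{2k(g-u^2/4)}\le e^{2(g-u^2/4)}$ on $[a,\infty)$, and $g(u)\le C+u^2/16$ on $\R$. Integration gives
\begin{equation}\label{eq:Pnorm}
\int_L^\infty P^2\phi\le\beta^2k^C,\qquad\int P^4\phi\le\beta^4e^{Ck}.
\end{equation}

\textbf{Step 3: Matching moments.} Write $P=\sum_{j=1}^km_j\mathrm{He}_j/j!$. Then $|m_j|\le\sqrt{j!}\,\|P\|\le\beta\sqrt{k!}\,e^{Ck}$. Define a linear functional $\Lambda$ on polynomials of degree at most $2k$ by $\Lambda(\mu^j)=m_j$ for $1\le j\le k$, and $\Lambda(\mu^j)=0$ for the other $j$.

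Let $\mathcal L_i$ be the Legendre polynomials, scaled to be orthonormal for $U$. They are bounded by $\sqrt{2i+1}$ on $[-M_0,M_0]$. By the three-term recurrence, the absolute values of their coefficients sum to at most $\sqrt{2i+1}\,(3/M_0)^i$. Set
\[
\psi=\sum_{i\le2k}\Lambda(\mathcal L_i)\,\mathcal L_i .
\]
Then $\int\mu^j\psi\,dU=\Lambda(\mu^j)$ for $0\le j\le2k$. Since $k!\le k^k\le T^{1-\gamma}$,
\[
\sup|\psi|\le\beta\sqrt{k!}\,e^{Ck}\le T^{-\gamma/2}e^{Ck}\to0 .
\]
So $\psi$ is admissible in Step 1. By \eqref{eq:hermite}, $h$ and $P$ have the same Hermite coefficients through degree $2k$. As $\log(2k)!=(2(1-\gamma)+o(1))\log T$, for large $T$ we have
\[
\|h-P\|^2\le\sum_{j>2k}\frac1{j!}\le\frac1{(2k)!}\le T^{-4/3}.
\]
Using \eqref{eq:Pnorm}, and Cauchy--Schwarz on $\{x<L\}$, we obtain
\[
\int\bar\pi h^2\phi\le2\beta^2\big(k^C+T^{-c/2}e^{Ck}\big)+2T^{-4/3}=o(1/T).
\]
Thus $\mathrm{KL}\to0$ in \eqref{eq:KL}. Also $|\Gamma-S\phi|\le T^{-2/3}$, so for $u\le a$,
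\begin{equation}\label{eq:Gamma}
|\Gamma(\sqrt k\,u)|\ge\frac{\beta\,e^{k(g(u)-u^2/2)}}{\sqrt{2\pi}\,(b-u)}-T^{-2/3}.
\end{equation}

\textbf{Step 4: Part (a).} Suppose that $\kappa(\lambda)>0$, and take $\gamma$ so small that $\kappa(\lambda/\sqrt{1-\gamma})>0$. Evaluate \eqref{eq:Gamma} at the maximizer in \eqref{eq:G3}. By \eqref{eq:sep},
\[
\|p_+-p_-\|_1\ge T^{-1/2}\exp\big\{\big((1-\gamma)\kappa(\lambda/\sqrt{1-\gamma})-o(1)\big)k_T\big\}.
\]
Apply Le Cam's bound and let $\gamma\downarrow0$.

If $\kappa(\lambda)=0$, use $\psi(\mu)=\beta\mu$ in Step 1 instead. Then $h$ is $\beta$ times a fixed nonzero function in $L^2(\phi)$. So $\mathrm{KL}\to0$, and the separation is a constant multiple of $\beta=T^{-1/2}e^{-o(k_T)}$.

\textbf{Step 5: Part (b).} Choose $\Delta'\in(0,\Delta)$ with $|L-\Delta'-z_\tau|<M$. Take $M_0$ so small that $2M_0\le M-|L-\Delta'-z_\tau|$. The $\tau$-quantile $\omega_0$ of $F_0^y$ is within $M_0$ of $z_\tau$. Translating the mixing measures by $L-\Delta'-\omega_0$ therefore keeps them in $[-M,M]$, and moves this quantile to $L-\Delta'$.

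In the coordinates before translation, the floor is the fixed number $\omega_0+\Delta'$. Carry out Steps 1--3 with this floor. By \eqref{eq:Gamma} and \eqref{eq:G2},
\[
|\Gamma(\omega_0)|\ge T^{-1/2}\exp\{(4\sqrt{\Delta'}-o(1))(k/3)^{3/4}\}.
\]
The densities $f^y_\pm$ are bounded by $1$. By \eqref{eq:sep}, their $\tau$-quantiles lie on opposite sides of $\omega_0$, each at distance at least $|\Gamma(\omega_0)|$. Both quantiles tend to $\omega_0$, since $\sup|\Gamma|\le\sup|\psi|\to0$. After translation they therefore exceed $L-\Delta$ for large $T$. Apply Le Cam's bound, and let $\gamma\downarrow0$ and $\Delta'\uparrow\Delta$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:consistent}}\label{app:consistent}

Put $H_A^2(q)=\sum_y\int_A(\sqrt{q^y}-\sqrt{p^y})^2$ and
\[
D_t(q)=\int\pi_t\sum_y\big(\sqrt{q^y}-\sqrt{p^y}\big)^2+\int(1-\pi_t)\big(\sqrt{\bar q}-\sqrt{\bar p}\big)^2 .
\]
This is the squared Hellinger distance between the laws of the observation in round $t$ under $q$ and $p$.

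\begin{lemma}\label{lem:mle}
If $p\in\cP_T$, then with probability at least $1-\delta$,
\[
\sum_{t\le T}D_t(\hat p_T)\le4T\eta+4\log\big(N(\cP_T,\eta)/\delta\big)+2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be one of the $N=N(\cP_T,\eta)$ pairs. Given the past, the expectation of $\sqrt{\ell_t(B)/\ell_t(p)}$ is
\[
\int\pi_t\sum_y\sqrt{B^yp^y}+\int(1-\pi_t)\sqrt{\bar B\bar p}\ \le\ 1+\frac{\eta-D_t(B)}2\ \le\ e^{(\eta-D_t(B))/2}.
\]
Hence $\exp\{\frac12\sum_{t\le T}[\log(\ell_t(B)/\ell_t(p))+D_t(B)-\eta]\}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ it is at most $N/\delta$ for every $B$.

On this event choose $B\ge\hat p_T$. Step II gives $\sum_t\log(\ell_t(B)/\ell_t(p))\ge-1$, so
\[
\sum_tD_t(B)\le T\eta+2\log(N/\delta)+1 .
\]
Finally, $\|B-\hat p_T\|_1\le\eta$. The triangle inequality and $(\sqrt r-\sqrt{r'})^2\le|r-r'|$ give $D_t(\hat p_T)\le2D_t(B)+2\eta$.
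\end{proof}

\textbf{Part (a).} Let $J(q)=H_A^2(q)+\int(\sqrt{\bar q}-\sqrt{\bar p})^2$. The reverse triangle inequality in $\R^2$ gives
\[
\sum_y(\sqrt{q^y}-\sqrt{p^y})^2\ge(\sqrt{\bar q}-\sqrt{\bar p})^2 .
\]
So $D_t(q)$ is at least the second term of $J(q)$. It is also at least $(\inf_A\pi_t)H_A^2(q)$. Therefore $n_T(L)J(q)\le2\sum_{t\le T}D_t(q)$.

Apply Lemma~\ref{lem:mle} with $\delta=T^{-2}$ and the Borel--Cantelli lemma, for each rational $\eta>0$. This gives $T^{-1}\sum_{t\le T}D_t(\hat p_T)\to0$ a.s., and hence $J(\hat p_T)\to0$ a.s. The function $J$ is continuous on the compact set $\cP$. By identification it vanishes only at $p$. Thus $\hat p_T\to p$, and unique quantiles converge as well.

For the down-sampled version, the conditional Borel--Cantelli lemma gives infinitely many rounds with $Z_t=1$. Each coin precedes the arrival, so the agent in each such round has law $p$ and is independent of the past. These rounds form a run of the same model in which every agent in $A$ is admitted. The preceding argument applies to that run.

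\textbf{Part (b).} Take distinct $p,q\in\cP$ that have the same feature density and agree on $A$. An algorithm that admits only agents in $A$ has the same law of histories under both. It cannot converge to both.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $R=R_T$ and $\rho=4\sqrt{\log T}$. Throughout, $T$ is large, and in particular $R\ge M$. Every $q\in\cM_R$ satisfies $0\le q^y/\phi\le e^{R|x|}$. From $2R|x|\le4R^2+|x|^2/4$ we get
\begin{equation}\label{eq:tail}
\int_{|x|>\rho}e^{2R|x|}\phi\le2^de^{4R^2}e^{-\rho^2/8}\le T^{-3/2}.
\end{equation}
Let $L$ stand for $L_T$ in part (a). Put $n=n_T(L)\le T$. We may assume $n>0$.

\textbf{Step 1: Bracketing.} Let $K=\lceil\log T\rceil$. On the ball $|x|\le\rho$, replace $e^{\langle x,\mu\rangle}$ by its Taylor polynomial of degree $K-1$. For $|\mu|\le R$, the error is at most $e^{R\rho}(eR\rho/K)^K\le T^{-2}$. So on this ball each $q^y/\phi$ is within $T^{-2}$ of a polynomial of degree less than $K$ that is bounded by $T$.

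These polynomials form a ball in a normed space of dimension at most $K^d$. They therefore have a $T^{-2}$-net in supremum norm with at most $(3T^3)^{K^d}$ elements. Given $q$, choose net elements $S^y$ within $2T^{-2}$ of $q^y/\phi$. Put $B^y=(S^y+2T^{-2})\phi$ for $|x|\le\rho$, and $B^y=e^{R|x|}\phi$ elsewhere. Then $B\ge q$, and by \eqref{eq:tail} the mass of $B$ is at most $1+8T^{-2}+2T^{-3/2}\le1+1/T$. Hence
\[
\log N(\cM_R,1/T)\le C(\log T)^{d+1}.
\]
The same bound holds for the subclass with prescribed base rates.

\textbf{Step 2: Error on an explored half-space.} By Lemma~\ref{lem:mle}, with probability at least $1-T^{-2}$ we have $\sum_tD_t(\hat p_T)\le(\log T)^{d+2}$. The rest of the proof is deterministic on this event. Since
\[
D_t(\hat p_T)\ge\Big(\inf_{A(w_t,L)}\pi_t\Big)H^2_{A(w_t,L)}(\hat p_T),
\]
one of the half-spaces $A=A(w_t,L)$ satisfies $H_A^2(\hat p_T)\le(\log T)^{d+2}/n$.

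Fix $y$ and put $h=(\hat p_T^y-p^y)/\phi$. Then $|h|\le e^{R|x|}$ and $h^2\phi\le4e^{R|x|}(\sqrt{\hat p^y_T}-\sqrt{p^y})^2$. Split the integral at $|x|=\rho$. As $R\rho=o(k_T^{3/4})$,
\begin{equation}\label{eq:hA}
\|h\|_A^2\le\frac{4e^{R\rho}(\log T)^{d+2}}{n}+T^{-3/2}\le\frac{\exp\{o(k_T^{3/4})\}}{n}.
\end{equation}

\textbf{Step 3: Reduction to a polynomial.} Fix $\gamma>0$ and let $k=\lceil(1+\gamma)k_T\rceil$. Let $P$ be the orthogonal projection of $h$ in $L^2(\phi)$ onto the polynomials of degree at most $k$. The difference of the two mixing measures has total variation norm at most $2$. By \eqref{eq:hermite} and Minkowski's inequality,
\[
\|h-P\|^2\le4\sum_{j>k}\frac{R^{2j}}{j!}\le4e^{R^2}\Big(\frac{eR^2}{k}\Big)^k=T^{-(1+\gamma)+o(1)}\le\frac1n .
\]
Together with \eqref{eq:hA}, this gives
\begin{equation}\label{eq:PA}
\|P\|_A\le n^{-1/2}\exp\{o(k_T^{3/4})\},\qquad\int|h-P|\phi\le n^{-1/2}.
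\end{equation}

\textbf{Step 4: Part (a).} Here $a=L_T/\sqrt k\to-\lambda/\sqrt{1+\gamma}\in(-2,0]$. The first bound of Lemma~\ref{lem:extra} and \eqref{eq:PA} give
\[
\int|\hat p_T^y-p^y|=\int|h|\phi\le n^{-1/2}\exp\big\{\big((1+\gamma)\kappa(\lambda/\sqrt{1+\gamma})+o(1)\big)k_T\big\}.
\]
The event in Step 2 does not depend on $\gamma$. Sum over $y$ and let $\gamma\downarrow0$, using the continuity of $\kappa$.

\textbf{Step 5: Part (b).} Now $A=A(w,L)$. Let $F$ and $\hat F$ be the true and estimated distribution functions of the score for label $y$. Both $p^y$ and $\hat p_T^y$ have mass $\alpha^y$, and $\omega^y\ge L-\Delta$. The second bound of Lemma~\ref{lem:extra} and \eqref{eq:PA} give
\[
\alpha^y|\hat F(\omega^y)-\tau|=\Big|\int_{A(w,\omega^y)}h\phi\Big|\le n^{-1/2}\exp\{(4\sqrt\Delta+o(1))(k/3)^{3/4}\}.
\]
Both $F$ and $\hat F$ are mixtures of unit-variance normal laws with means in $[-R,R]$. So both quantiles lie in $[z_\tau-R,z_\tau+R]$. On that interval,
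\[
\hat F'\ge(2\pi)^{-1/2}e^{-(|z_\tau|+2R)^2/2}.
\]
It follows that $|\hat\omega_T^y-\omega^y|\le e^{CR^2}|\hat F(\omega^y)-\tau|$. Since $R^2=o(k_T^{3/4})$, letting $\gamma\downarrow0$ completes the proof.\hfill$\square$

\end{document}
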